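# A Sharp Tail Threshold and Logarithmic Minimax Rates for Discovering Continuous Effect Modifiers with Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chikahara et al. (2022) score a feature by the variance, over its values, of the squared maximum mean discrepancy (MMD) between the potential outcome distributions. We determine how far this score can be improved by choosing among all shift-invariant kernels. Consider a feature that ranges over an interval, with outcome distributions that vary continuously and have tails at most of order $\exp(-|y|^p)$. If $p>3/2$, almost every Gaussian bandwidth detects any change in the treated-minus-control distribution other than a translation. If $p=3/2$, some such changes escape every shift-invariant kernel. Above the threshold, detection is logarithmically slow. Under a known design with overlap and Lipschitz dependence on a uniform feature, consider tests that are valid for the zero-score hypothesis without tail restrictions. Their minimax separation rate, in MMD modulo translation, is $(\log n)^{-(2-3/p)}$. When individual effects are independent of the control outcome given the feature, a second threshold appears at $p=1$. For $p>1$, every change in their distribution is detected, whereas for $p=1$, any continuous family of effect densities on a bounded interval with a common nonzero mean can be hidden.

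## 1 Introduction

A treatment can have the same average effect in two groups of patients and yet be much riskier in one of them. Finding the features behind such differences calls for methods that look beyond the conditional average treatment effect (CATE).

Chikahara et al. (2022) proposed such a method. At each value of a feature, they compute the MMD between the two potential outcome distributions, and they select the feature if this number varies. They also give a counterexample in which a feature changes only the dependence between the potential outcomes. That feature leaves no trace in the data, so the example does not tell us whether the method misses anything that *can* be learned. Nor does the use of a characteristic kernel settle the matter: such a kernel separates a nonzero effect from zero, but two different effects can have the same MMD.

We ask what the method can detect when it may use every shift-invariant kernel, which is the class covered by its random Fourier feature estimator. For a feature on an interval with continuously varying outcome distributions, the answer depends on the tail order $p$ of the outcomes.

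**We make three contributions:**

- We locate a threshold at $p=3/2$. Above it, only translations of the effect go undetected. At it, we construct a change of shape that all shift-invariant kernels miss (Sections 3.1 and 3.3).
- For $p>3/2$, in a Lipschitz model with known design, we prove matching upper and lower bounds. A change of shape of size $\varepsilon$ guarantees an importance of only $\exp(-\Theta(\varepsilon^{-p/(2p-3)}))$. Tests that are valid for zero importance without tail restrictions have minimax rate $(\log n)^{-(2-3/p)}$ (Sections 3.2–3.4).
- For individual effects that are conditionally independent of the control outcome, we show that the method detects every change in their distribution if $p>1$. If $p=1$, it can miss any continuous family of effect densities on $[-1,1]$ with constant nonzero CATE (Section 4).

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n$ independent copies of $(A,\mathbf X,Y)$, where $A\in\{0,1\}$ is the treatment, $\mathbf X$ is the feature vector, and $Y=Y^A\in\mathbb R$. Fix one feature $X$ in $\mathbf X$. Let $P^a_x$ be the law of the potential outcome $Y^a$ given $X=x$. We call the signed measure
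$$\nu_x=P^1_x-P^0_x$$
the *effect* at $x$. For a signed measure $\mu$, write $\hat\mu(\xi)=\int e^{i\xi y}\mu(dy)$ and $\|\mu\|_{\rm TV}=|\mu|(\mathbb R)$.

**Assumption 1 (Continuous feature).** The support of $X$ is $[0,1]$, and $x\mapsto P^a_x$ is weakly continuous for $a=0,1$.

**Definition 1.** For $1\le p<\infty$, the outcomes have *tails of order $p$ at scale $\sigma$* if $\int \exp(|y/\sigma|^p)\,P^a_x(dy)\le4$ for all $a$ and $x$. Order $p=\infty$ means that every $P_x^a$ is supported in $[-\sigma,\sigma]$.

The orders $1$, $2$ and $\infty$ describe subexponential, sub-Gaussian and bounded outcomes. For $p>1$ we put
$$\rho=\frac{p}{p-1},\qquad \gamma=2-\frac3p=\frac3\rho-1,$$
with $\rho=1$ and $\gamma=2$ when $p=\infty$.

For the statistical results, fix any known law of $(\mathbf X,A)$ under which $X$ is uniform on $[0,1]$ and the propensity score $e(\mathbf X)=\Pr(A=1\mid\mathbf X)$ lies in $[e_0,1-e_0]$ for some $e_0>0$. The model $\mathcal M$ consists of all distributions with this design that satisfy $\{Y^0,Y^1\}\perp A\mid\mathbf X$ and
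$$\|P^a_x-P^a_{x'}\|_{\rm TV}\le|x-x'|\qquad\text{for all }a,x,x'.$$

### 2.2 MMD-based Approach

By a *shift-invariant kernel* we mean a continuous, real, positive-definite kernel $k(y-y')$ with $k(0)=1$. By Bochner's theorem, there is a probability measure $\Lambda_k$ such that
$$\|\mu\|_k^2:=\iint k(y-y')\,\mu(dy)\mu(dy')=\int|\hat\mu(\xi)|^2\,\Lambda_k(d\xi).\tag{1}$$
In particular, $\|\mu\|_k\le\|\mu\|_{\rm TV}$. The Gaussian kernel with bandwidth $h$ is $k_h(u)=e^{-u^2/h^2}$.

The importance measure of Chikahara et al. (2022) is
$$I(k)=\mathrm{Var}[D_k^2(X)],\qquad D_k(x)=\|\nu_x\|_k,$$
and their null hypothesis is $I(k)=0$.

**Definition 2.** Feature $X$ is *invisible* if $I(k)=0$ for every shift-invariant kernel $k$. We then also call the underlying distribution invisible.

### 2.3 Weakness of the MMD-based Approach

The motivating example of Chikahara et al. has a binary feature, $Y^0=0$, and a treatment effect variance that depends on the feature. The next example has all of these properties, but its feature is invisible.

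**Table 1:** Distribution of $Y^1$ in Example 1.

| | $-2$ | $-1$ | $0$ | $1$ | $2$ | Mean | Variance |
|---|---|---|---|---|---|---|---|
| $X=0$ | 0 | **3/8** | 0 | **3/8** | **2/8** | 1/2 | 3/2 |
| $X=1$ | **1/8** | 0 | **1/8** | **6/8** | 0 | 1/2 | 1 |

**Example 1.** Let $Y^0=0$, and let $Y^1$ follow Table 1. The measures $8\nu_0$ and $8\nu_1$ put masses $(3,-8,3,2)$ and $(1,0,-7,6)$ on consecutive integers. For both values of $x$ and every shift-invariant kernel,
$$64\,D_k^2(x)=86\,k(0)-84\,k(1)-14\,k(2)+12\,k(3).$$
Thus $X$ is invisible, although a negative effect is three times as likely in one group as in the other.

For discrete features, therefore, even bounded outcomes give no guarantee of detection. Continuous features turn out to behave differently.

## 3 Limits of Detection

### 3.1 Invisible Features

A feature that adds the same amount $b(X)$ to both potential outcomes only translates $\nu_x$, and the importance measure rightly ignores it. We measure the changes in $\nu_x$ that remain after translation by the *shape variation*
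$$S=\sup_{x,x'}\ \inf_{b\in\mathbb R}\ \|\nu_x-\nu_{x'}*\delta_b\|_{k_1},$$
where $k_1$ is the Gaussian kernel with bandwidth one. The norm is continuous in $b$, and its square tends to $\|\nu_x\|_{k_1}^2+\|\nu_{x'}\|_{k_1}^2$ as $|b|\to\infty$. Hence $S=0$ exactly when all the effects are translates of one another.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) $X$ is invisible if and only if $|\hat\nu_x|$ does not depend on $x$. If $X$ is not invisible, then $I(k_h)>0$ for all $h$ outside a discrete subset of $(0,\infty)$.*

*(ii) Suppose also that the outcomes have tails of order $p>1$ at some scale. Then $X$ is invisible if and only if $\hat\nu_x=e^{iq_x}\hat\nu_0$ for all $x$, where each $q_x$ is a real odd polynomial of degree at most $\rho$.*

The proof is in Appendix A.2. A linear $q_x$ is a translation, and a cubic term requires $\rho\ge3$, that is, $p\le3/2$. So for $p>3/2$, almost every bandwidth gives positive importance to any feature with $S>0$. This covers every feature that changes the CATE, because translating a measure of total mass zero preserves its first moment.

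### 3.2 Guarantee for Light Tails

Proposition 1 says nothing about how large the importance is. Our first main result makes it quantitative, using finitely many bandwidths.

**Theorem 1.** *Suppose that Assumption 1 holds and that the outcomes have tails of order $p\in(3/2,\infty]$ at scale $1$. For an integer $N\ge1$, let $h_j=4N^{1/p}/\sqrt j$ for $j=1,\dots,N$. If*
$$|D^2_{k}(x)-D^2_{k}(x')|\le e^{-N}\quad\text{for all }x,x'\tag{2}$$
*holds for $k=k_{h_1},\dots,k_{h_N}$, then $S\le C_pN^{-\gamma}$, where $C_p$ depends only on $p$.*

The proof, in Appendix A.3, follows the complex zeros of the Laplace transform of $\nu_x$ as $x$ moves. Condition (2) traps the zeros of modulus up to about $N^{1/\rho}$ in small discs. The remaining zeros are so distant that their motion acts almost as a translation.

### 3.3 Matching Counterexamples

Neither the threshold nor the exponent can be improved, even if all shift-invariant kernels are used together.

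**Theorem 2.** *(i) The model $\mathcal M$ contains an invisible distribution with $S>0$ whose outcomes have tails of every order $p\in[1,3/2]$ at scale $1$.*

*(ii) Let $p\in(3/2,\infty]$. There is $c_p>0$ such that, for all large $N$, there are $P,Q\in\mathcal M$ with the following properties. The distribution $Q$ is invisible. The distribution $P$ has tails of order $p$ at scale $1$ and $S(P)\ge c_pN^{-\gamma}$. Finally,*
$$\|P^a_x-Q^a_x\|_{\rm TV}\le e^{-N}/16\quad\text{for all }a,x.$$
*In particular, $P$ satisfies (2) for every shift-invariant kernel.*

The construction, in Appendix A.4, lets the feature act as time in the Airy equation, which multiplies $\hat\nu_0$ by a cubic phase. In all these examples the control distribution does not depend on $x$.

Together, the two theorems determine how much importance a change of shape guarantees.

**Corollary 1.** *Let $p\in(3/2,\infty]$, and let $\mathcal M_p(\varepsilon)$ consist of the distributions in $\mathcal M$ with tails of order $p$ at scale $1$ and $S\ge\varepsilon$. As $\varepsilon\to0$,*
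$$\inf_{P\in\mathcal M_p(\varepsilon)}\ \sup_k I(k)=\exp\!\big(-\Theta(\varepsilon^{-1/\gamma})\big).$$
*This holds whether the supremum is over Gaussian kernels or over all shift-invariant kernels.*

### 3.4 Minimax Rate of Feature Selection

Fix $\alpha\in(0,1/2)$. Call a test *valid* if it rejects with probability at most $\alpha$ under every invisible distribution in $\mathcal M$. Any level-$\alpha$ test of $I(k)=0$ over $\mathcal M$ is valid, whichever shift-invariant kernel it uses.

Define $\mathcal M_p(\varepsilon)$ as above for all $p\ge1$. Let $\varepsilon_n(p)$ be the infimum of those $\varepsilon$ for which some valid test has power at least $1-\alpha$ throughout $\mathcal M_p(\varepsilon)$.

**Theorem 3.** *If $1\le p\le3/2$, then $\inf_n\varepsilon_n(p)>0$. If $3/2<p\le\infty$, then*
$$\varepsilon_n(p)\asymp(\log n)^{-(2-3/p)}\qquad(n\to\infty).$$

Appendix A.5 proves Corollary 1 and Theorem 3. The rate is $(\log n)^{-1/2}$ for sub-Gaussian outcomes and $(\log n)^{-2}$ for bounded outcomes. It is attained by Algorithm 1, which uses a binned version of the weighted estimator of Chikahara et al. Its constants are chosen for the proof, not for practical use.

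> **Algorithm 1: Selection with $O(\log n)$ bandwidths**
>
> 1. Set $B=\lfloor n^{1/5}\rfloor$ and $N=\lfloor\log(B/48)\rfloor$. Split $[0,1]$ into equal intervals $J_1,\dots,J_B$.
> 2. For each $l$, form
> $$\tilde\nu_l=\frac Bn\sum_{i:\,X_i\in J_l}\Big(\frac{A_i}{e(\mathbf X_i)}-\frac{1-A_i}{1-e(\mathbf X_i)}\Big)\delta_{Y_i}.$$
> 3. Select $X$ if $\max_l\|\tilde\nu_l\|_k-\min_l\|\tilde\nu_l\|_k>6/B$ for one of the $N$ kernels of Theorem 1.

The logarithmic rate is the cost of the null hypothesis, not of estimation. The same estimates determine $S$ to within $O_P(n^{-1/5})$, so the smaller hypothesis $S=0$ can be tested at a polynomial rate. By Proposition 1, restricting the null to tails of order $p>3/2$ reduces it to that hypothesis. The lower bound thus relies on validity without this restriction. Corollary 1 shows that the importance measure itself remains exponentially small within the light-tailed class.

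## 4 Modifiers of Individual Treatment Effects

The original aim of Chikahara et al. is to explain the individual effect $Y^1-Y^0$. We now consider a model that links its conditional law $\pi_x$ to the observable distributions.

**Assumption 2 (Independent effects).** Given $X=x$, the individual effect is independent of $Y^0$, so that $P^1_x=P^0_x*\pi_x$ for every $x$.

The control distribution may depend on $x$. The question is whether its variation can cancel that of $\pi_x$.

**Theorem 4.** *(i) Suppose that Assumptions 1 and 2 hold and that the outcomes have tails of order $p>1$ at some scale. If $\pi_x$ depends on $x$, then $I(k_h)>0$ for all $h$ outside a discrete subset of $(0,\infty)$.*

*(ii) Let $(\pi_x)_{x\in[0,1]}$ be any probability densities on $[-1,1]$ that are $L^1$-continuous in $x$ and have a common mean $\mu\ne0$. There are control distributions $P^0_x$ such that Assumptions 1 and 2 hold, the outcomes have tails of order $1$ at some scale, and $\nu_x$ does not depend on $x$.*

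The proof is in Appendix A.6. In part (ii), the variance of the individual effect and the probability of harm may both vary with $x$. Yet the feature has zero importance for every bounded kernel, shift-invariant or not, and the same holds if the MMD is replaced by any integral probability metric. The cause is not a lack of identification. The constructed $\hat P^0_x$ has no real zeros, so under Assumption 2 the law $\pi_x$ is identified by deconvolution.

## 5 Related Work

**Kernel measures of treatment effects:** Muandet et al. (2021) and Park et al. (2021) compare marginal and conditional potential outcome distributions by the MMD. Jain and Luedtke (2026) give doubly robust tests of whether the conditional distributions agree. In our notation, their null is $\nu_x\equiv0$, for which one characteristic kernel suffices. The constant-norm null is due to Chikahara et al. (2022), who prove consistency of their MMD estimator. We know of no earlier characterization of the features that satisfy this null for all shift-invariant kernels.

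**Phase retrieval:** By (1), our problem concerns the recovery of a measure from its Fourier modulus. Akutowicz (1956) and Walther (1963) described the ambiguities for compactly supported signals through the reflection of zeros, and Example 1 is such a reflection. McDonald (2004) treated entire transforms of finite order, and Jaming et al. (2020) treated exponential decay. Proposition 1(ii) is the classical factorization argument combined with continuity in $x$. Stability has been studied for reflections of zeros (Jaming et al., 2022) and under additional control of the distance between the signals (Steinerberger, 2022). Theorems 1 and 2 instead give a sharp modulus that is uniform over all continuous paths in a tail class.

**Related phenomena in analysis and probability:** Sapogov's stability estimate for Cramér's theorem has order $(\log(1/\eta))^{-1/2}$ at error $\eta$, and Maloshevskii (1968) proved it sharp; see also Bobkov et al. (2016). It is the closest analogue of our rate at $p=2$, but it concerns positive factors of a nearly Gaussian law. The decay exponent $3/2$ is familiar from uniqueness theorems for KdV equations (Escauriaza et al., 2007). Theorem 4(ii) draws on the idea that diffuse noise can make a signed measure positive, which is due to Ruzsa and Székely (1988) and was applied to stochastic dominance by Pomatto et al. (2020). We need an exact identity along a continuum of effect laws, and we construct the noise directly.

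## 6 Conclusion

For a continuous feature with continuously varying outcome distributions and tails of order $p>3/2$, the variance of the squared MMD detects every change in the shape of the effect at almost every Gaussian bandwidth. This guarantee fails for binary features and at $p=3/2$. Where it holds, it is only logarithmically stable, and no other choice of shift-invariant kernels improves its order. Faster detection in our model requires a different null hypothesis, such as $S=0$, that retains the Fourier phase.

## References

- E. J. Akutowicz. On the determination of the phase of a Fourier integral, I. *Trans. Amer. Math. Soc.*, 1956.
- S. G. Bobkov, G. P. Chistyakov, and F. Götze. Regularized distributions and entropic stability of Cramer's characterization of the normal law. *Stochastic Process. Appl.*, 126:3865–3887, 2016.
- Y. Chikahara, M. Yamada, and H. Kashima. Feature selection for discovering distributional treatment effect modifiers. *UAI*, 2022. arXiv:2206.00516.
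- L. Escauriaza, C. E. Kenig, G. Ponce, and L. Vega. On uniqueness properties of solutions of the k-generalized KdV equations. *J. Funct. Anal.*, 2007.
- S. Jain and A. Luedtke. Conditional distributional treatment effects: Doubly robust estimation and testing. arXiv:2603.16829, 2026.
- P. Jaming, K. Kellay, and R. Perez III. Phase retrieval for wide band signals. *J. Fourier Anal. Appl.*, 2020. arXiv:1905.04095.
- P. Jaming, K. Kellay, and R. Perez III. On the effect of zero-flipping on the stability of the phase retrieval problem in the Paley–Wiener class. *Monatsh. Math.*, 2022. arXiv:2103.05937.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.
- B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, revised edition, 1980.
- S. G. Maloshevskii. Unimprovability of the result due to N. A. Sapogov in the stability problem of Cramér's theorem. *Theory Probab. Appl.*, 13:494–496, 1968.
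- J. N. McDonald. Phase retrieval and magnitude retrieval of entire functions. *J. Fourier Anal. Appl.*, 2004.
- K. Muandet, M. Kanagawa, S. Saengkyongam, and S. Marukatat. Counterfactual mean embeddings. *JMLR*, 2021.
- *NIST Digital Library of Mathematical Functions* (DLMF), Section 9.7.
- J. Park, U. Shalit, B. Schölkopf, and K. Muandet. Conditional distributional treatment effect with kernel conditional mean embeddings and U-statistic regression. *ICML*, 2021.
- L. Pomatto, P. Strack, and O. Tamuz. Stochastic dominance under independent noise. *J. Political Economy*, 2020.
- I. Z. Ruzsa and G. J. Székely. *Algebraic Probability Theory*. Wiley, 1988.
- S. Steinerberger. On the stability of Fourier phase retrieval. *J. Fourier Anal. Appl.*, 2022. arXiv:2004.06671.
- A. Walther. The question of phase retrieval in optics. *Optica Acta*, 1963.

## A Proofs

### A.1 Notation and Tools

Positive constants $c,C$ may change from line to line. In A.3–A.5 they depend at most on $p$. For tails of order $p>1$ at scale $1$, define
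$$F_x(z)=\int e^{zy}\nu_x(dy),\qquad G_x(z)=F_x(z)F_x(-z).$$
Then $F_x(i\xi)=\hat\nu_x(\xi)$ and $G_x(i\xi)=|\hat\nu_x(\xi)|^2$. Young's inequality, or boundedness when $p=\infty$, gives
$$|F_x(z)|\le8\exp(|z|^\rho).\tag{3}$$
Under Assumption 1, uniform integrability makes $F_x(z)$ continuous in $x$. By (3) and Vitali's theorem, this continuity is locally uniform in $z$.

Besides the theorems of Jensen and Hadamard, we use three classical facts.

- **Minimum modulus** (Levin, 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|z|\le2er$, with $f(0)=1$ and $|f|\le M$ there, and let $0<\theta\le1$. Then $\log|f|\ge-(2+\log\frac{3e}{2\theta})\log M$ on $|z|\le r$, outside discs whose radii sum to at most $4\theta r$.
- **Continuous labeling** (Kato, 1976, Theorem II.5.2). An unordered finite tuple of complex numbers that depends continuously on a parameter in a real interval can be listed by continuous functions.
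- **Airy bound** (a consequence of DLMF 9.7.5 and 9.7.9). The Airy function is entire and real on $\mathbb R$, with $\mathrm{Ai}(0)>0$, and $|\mathrm{Ai}(w)|\le C\exp(-\frac23\operatorname{Re}w^{3/2})$ for $|\arg w|\le\pi$.

**Lemma 1.** *Let $f_x$, $x\in[0,1]$, be nonzero entire functions of order at most $\rho$ that are real on $\mathbb R$ and continuous in $x$, locally uniformly in $z$. Suppose that all their zeros lie in one set with no finite accumulation point. Then $f_x=e^{Q_x}f_0$ for a real polynomial $Q_x$ of degree at most $\rho$.*

*Proof.* By the argument principle, the multiplicity of each point of the set is continuous in $x$, and hence constant. Hadamard's theorem gives $f_x=e^{Q_x}f_0$ with $\deg Q_x\le\rho$. The value of $f_x/f_0$ at the origin is a ratio of leading Taylor coefficients. It is real, nonzero, continuous in $x$, and equal to $1$ at $x=0$. So $f_x/f_0$ is positive on $\mathbb R$, and $Q_x$ can be taken real. ∎

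### A.2 Proposition 1

*Proof.* (i) By (1), $D_k^2$ is continuous, so $I(k)=0$ exactly when $D_k^2$ is constant. The equivalence follows from (1) and the kernels $k(u)=\cos(\xi u)$.

Suppose that $|\hat\nu_x|\not\equiv|\hat\nu_{x'}|$. Let $\chi$ be the image of $\nu_x\otimes\nu_x-\nu_{x'}\otimes\nu_{x'}$ under $(y,y')\mapsto y-y'$. It is symmetric and nonzero, so its image under $u\mapsto u^2$ is nonzero. The Laplace transform of that image at $h^{-2}$ equals $D^2_{k_h}(x)-D^2_{k_h}(x')$. This transform is analytic and not identically zero on $(0,\infty)$, so its zeros are isolated.

(ii) Sufficiency follows from (i). For necessity, rescale to $\sigma=1$. Invisibility gives $G_x=G_0$. If $G_0\equiv0$, all effects vanish. Otherwise, every zero of every $F_x$ is a zero of $G_0$, and Lemma 1 gives $F_x=e^{Q_x}F_0$. Then $e^{Q_x(z)+Q_x(-z)}=1$, so the real polynomial $Q_x$ is odd. Put $q_x(\xi)=Q_x(i\xi)/i$. ∎

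### A.3 Theorem 1

*Proof.* Since $S\le4$, we may assume that $N$ is large in terms of $p$. Note that $1\le\rho<3$ and $0<\gamma\le2$. Fix a reference value $x_*$, indicated below by the subscript $*$, and set
$$L=N^{1/p},\qquad R=\frac{N}{40L}=\frac{N^{1/\rho}}{40},\qquad\eta=e^{-N/8}.$$

**Step 1: From bandwidths to a complex disc.** We show that
$$|G_x(z)-G_*(z)|\le\eta\qquad\text{for all }x\text{ and }|z|\le R.\tag{4}$$
Define $\chi$ as in A.2, with $x'=x_*$. It is symmetric, has total mass zero, and satisfies $\|\chi\|_{\rm TV}\le8$. Moreover, $G_x(z)-G_*(z)=\int\cosh(zu)\,\chi(du)$.

Suppose that $p<\infty$ and $|y-y'|>2L$. Then $t=\max(|y|,|y'|)>L$, so
$$R|y-y'|\le t^p/20\le|y|^p+|y'|^p-0.95N.$$
It follows that
$$\int_{|u|>2L}e^{R|u|}\,|\chi|(du)\le128\,e^{-0.95N}.\tag{5}$$
For $p=\infty$, this integral is zero.

Let $w(u)=1-e^{-u^2/(16L^2)}$. By (2) and the binomial theorem, $|\int w^j\,d\chi|\le2^je^{-N}$ for $0\le j\le N$. For $|z|\le R$, the function
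$$f(w)=\cosh\!\big(4Lz\sqrt{-\log(1-w)}\big)$$
is analytic on $|w|<1$, because $\cosh$ is even, and $f(w(u))=\cosh(zu)$. On $|w|\le1/2$ we have $|f|\le e^{4LR}=e^{N/10}$. Its $j$th Taylor coefficient therefore has modulus at most $2^je^{N/10}$.

Let $f_J$ be the Taylor polynomial of degree $J=\lfloor N/3\rfloor$. Then:

- $|\int f_J(w(u))\,\chi(du)|\le4^{J+1}e^{-0.9N}$.
- For $|u|\le2L$, we have $w\le1/4$, so $|f-f_J|\le2^{-J}e^{N/10}\le2e^{-0.13N}$.
- For $|u|>2L$, we have $|f|\le e^{R|u|}$ and $|f_J|\le2^{J+1}e^{N/10}$, and (5) applies.

The three contributions sum to at most $Ce^{-0.13N}\le\eta$, which proves (4). In particular,
$$\big||F_x(i\xi)|-|F_*(i\xi)|\big|\le\sqrt\eta\qquad(|\xi|\le R).\tag{6}$$

**Step 2: Trapping the zeros.** Put $r_0=\log N$. The measure $\Lambda=\Lambda_{k_1}$ is $\mathcal N(0,2)$, so $\Lambda(|\xi|>r_0)\le N^{-4}$. If $|F_*(i\xi)|\le N^{-2}$ for all $|\xi|\le r_0$, then (1) and (6) give $\|\nu_x-\nu_*\|_{k_1}\le CN^{-2}$, which suffices.

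Otherwise, there is an imaginary $z_0$ with $|z_0|\le r_0$ and $G_*(z_0)\ge N^{-4}$. By (6), $|F_x(z_0)|\ge N^{-2}/2$ for all $x$. Jensen's formula centered at $z_0$, together with (3), yields
$$\#\{\text{zeros of }F_x\text{ in }|z|\le r\}\le Cr^\rho\qquad(r\ge r_0).\tag{7}$$
Zeros are counted with multiplicity throughout.

By (4), every zero of every $F_x$ in $|z|\le R$ lies in the fixed set $Z=\{|G_*|\le\eta\}$. For $r\ge r_0$, apply the minimum modulus theorem to $G_*(z_0+\cdot)/G_*(z_0)$ with radius $5r$. We may take $\log M=C_1r^\rho$, and we choose $\theta=\exp(-N/(16C_1r^\rho))$. On $|z|\le4r$, outside the exceptional discs,
$$\log|G_*(z)|\ge-Cr^\rho-N/16.$$
The right side exceeds $\log\eta$ if $r\le\bar r:=c_1N^{1/\rho}$ with $c_1$ small. Thus, for $r_0\le r\le\bar r$, the set $Z\cap\{|z|\le4r\}$ is covered by discs whose diameters sum to at most
$$d(r)=40\,r\exp\!\big(-N/(16C_1r^\rho)\big).$$
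Decrease $c_1$ so that $4\bar r\le R$ and $d(r)\le r/4$ on this range.

For any fixed center, the radii of the circles that meet these discs form a set of measure at most $d(r)$. We can therefore choose $r_1\in[2r_0,4r_0]$ and $r_2\in[\bar r/2,\bar r]$ such that the circles $|z|=r_1$ and $|z|=r_2$ avoid $Z$. Call a zero $\zeta$ of $F_x$ *inner* if $|\zeta|<r_1$, *middle* if $r_1<|\zeta|<r_2$, and *outer* otherwise.

No zero meets either circle. By Rouché's theorem and continuous labeling, the inner and middle zeros can be listed as continuous functions $\zeta_j(x)$, each staying in its own class. We claim that
$$|\zeta_j(x)-\zeta_j(x_*)|\le d(r),\qquad r=\max(r_1,|\zeta_j(x_*)|).\tag{8}$$
If not, there is $d'\in(d(r),r)$ such that the path of $\zeta_j$ meets every circle about $\zeta_j(x_*)$ of radius at most $d'$. The meeting points lie in $Z\cap\{|z|\le2r\}$, which contradicts the bound on the measure of such radii.

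**Step 3: Controlling the phase.** Let $\Pi_x$ be the monic polynomial whose roots are the inner zeros. Since $\rho<3$, Hadamard's theorem with factors of genus two gives, for $|z|\le r_0$,
$$F_x(z)=a_x\Pi_x(z)\exp\!\big(b_xz+c_xz^2+W_x(z)\big),\qquad W_x(z)=\sum_{|\zeta|>r_1}\ell(z/\zeta),$$
where $\ell(w)=-\sum_{m\ge3}w^m/m$. The zeros are symmetric under conjugation and $F_x$ is real on $\mathbb R$, so $a_x,b_x,c_x$ are real. The nonzero number $a_x$ is the mean of the entire function $F_x/\Pi_x$ over $|z|=r_1$. It is therefore continuous in $x$ and has constant sign.

For $|w|\le1/2$, we have $|\ell(w)|\le|w|^3$ and $|\ell'(w)|\le2|w|^2$. By (7) and partial summation, the outer zeros contribute at most
$$C|z|^3r_2^{\rho-3}\le C|z|^3N^{-\gamma}$$
to each of $|W_x(z)|$ and $|W_*(z)|$. By (8), a middle zero with $|\zeta_j(x_*)|=r$ contributes at most
$$C|z|^3\,\frac{d(r)}{r^4}\le C|z|^3r^{-3}e^{-cN/r^\rho}\le C|z|^3N^{-3/\rho}$$
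to $|W_x(z)-W_*(z)|$. The last inequality holds because $t^{3/\rho}e^{-ct}$ is bounded for $t>0$. By (7), there are at most $CN$ middle zeros. Hence
$$|W_x(z)-W_*(z)|\le C|z|^3N^{-\gamma}\qquad(|z|\le r_0).\tag{9}$$

There are at most $N$ inner zeros, and each moves by at most $d(r_1)\le N^{-8}$. Let $E$ be the set of real $\xi$ for which $i\xi$ is within $N^{-5}$ of an inner zero of $F_*$. Its length is at most $2N^{-4}$, and for $\xi\notin E$ we have $\Pi_x(i\xi)/\Pi_*(i\xi)=1+O(N^{-2})$.

Put $b=b_x-b_*$, and let $\xi\in[-r_0,r_0]\setminus E$. The factors $a_x/a_*$ and $e^{-(c_x-c_*)\xi^2}$ are positive. So, by (9), the argument of $F_x(i\xi)/F_*(i\xi)$ is $b\xi+O((1+|\xi|^3)N^{-\gamma})$ modulo $2\pi$. Together with (6) and $|\hat\nu_*|\le2$, this gives
$$|\hat\nu_x(\xi)-e^{ib\xi}\hat\nu_*(\xi)|\le C(1+|\xi|^3)N^{-\gamma}.$$
The remaining $\xi$ have $\Lambda$-measure at most $CN^{-4}$, and there the left side is at most $4$. By (1), $\|\nu_x-\nu_**\delta_b\|_{k_1}\le CN^{-\gamma}$. Since $x$ and $x_*$ were arbitrary, the theorem follows. ∎

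### A.4 Theorem 2

*Proof.* **Step 1: A family with constant Fourier modulus.** Put $\Psi(z)=\mathrm{Ai}(z^2)/\mathrm{Ai}(0)$ and
$$g_x(u)=\frac1{2\pi}\int\Psi(\xi)\,e^{ix\xi^3-i\xi u}\,d\xi,\qquad x\in[0,1].$$
This function is real, since $\Psi$ is real and even on $\mathbb R$. For $z=\xi+iv$, the Airy bound and a direct calculation give
$$|\Psi(z)|\le Ce^{-\frac23|\xi|^3+2|\xi|v^2},\qquad|e^{ixz^3}|\le e^{3\xi^2|v|+|v|^3}.$$
By Young's inequality,
$$(1+|z|^3)\,|\Psi(z)e^{ixz^3}|\le C\exp(-|\xi|^3/3+C|v|^3).$$
Shift the contour to $v=-c\operatorname{sign}(u)|u|^{1/2}$ with $c$ small. We obtain absolute constants $K,\kappa>0$ such that
$$|g_x(u)|\le K\omega(u),\qquad|\partial_xg_x(u)|\le K\omega(u),\tag{10}$$
where $\omega$ is the probability density proportional to $e^{-2\kappa|u|^{3/2}}$.

**Step 2: The potential outcomes.** Take $s>0$ small and $T\in[1,\infty]$. Let $\omega_T$ be $\omega$ conditioned on $[-T,T]$, and draw $U\sim\omega_T$ independently of $(\mathbf X,A)$. Given $(U,\mathbf X,A)$, draw signs $V^0,V^1\in\{\pm1\}$ with respective means
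$$0\qquad\text{and}\qquad\frac{g_X(U)}{K\omega_T(U)}.$$
The second mean lies in $[-1,1]$ by (10). Set $Y^a=sU+V^a/4$, and call the resulting distribution $P_{s,T}$.

Ignorability holds, and the control law does not depend on $x$. By (10),
$$\|P^1_x-P^1_{x'}\|_{\rm TV}\le K^{-1}\int|g_x-g_{x'}|\le|x-x'|.$$
So $P_{s,T}\in\mathcal M$. Its effect satisfies
$$\hat\nu_x(\xi)=\frac iK\sin(\xi/4)\int_{-T}^Te^{is\xi u}g_x(u)\,du.$$
Comparing the joint densities of $(U,V^a)$ shows that the conditional outcome laws under $P_{s,T}$ and $P_{s,\infty}$ differ in total variation norm by at most
$$C\int_{|u|>T}\omega(u)\,du\le Ce^{-\kappa T^{3/2}}.\tag{11}$$

**Step 3: Invisibility and shape variation.** For $T=\infty$,
$$\hat\nu_x(\xi)=\frac iK\sin(\xi/4)\,\Psi(s\xi)\,e^{ixs^3\xi^3}.$$
The modulus does not depend on $x$, so $P_{s,\infty}$ is invisible.

For any $b\in\mathbb R$, let $\phi(\xi)=e^{i(s^3\xi^3-b\xi)}$. Since $\phi(2\xi)/\phi(\xi)^2=e^{6is^3\xi^3}$,
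$$|e^{6is^3\xi^3}-1|\le|\phi(2\xi)-1|+2|\phi(\xi)-1|.$$
Squaring and integrating over $[1,2]$ gives $\int_1^4|\phi-1|^2\ge cs^6$ for small $s$, uniformly in $b$. On $[1,4]$, both $|\hat\nu_0|$ and the density of $\Lambda_{k_1}$ are bounded below, uniformly in small $s$. Comparing $x=1$ with $x'=0$ in (1), we get
$$S(P_{s,\infty})\ge cs^3.\tag{12}$$

**Step 4: Tails.** For finite $p\ge1$, we have $|Y^a|^p\le\frac12+(2s|U|)^p$. Also, $\mathbb E\,e^{\kappa|U|^{3/2}}\le2^{2/3}$ for every $T$, with equality at $T=\infty$.

For (i), take $T=\infty$ and fix a small $s$ with $(2s)^{3/2}\le\kappa$. If $1\le p\le3/2$, then $|y|^p\le\frac14+|y|^{3/2}$. Hence $\mathbb E[e^{|Y^a|^p}\mid X]\le2^{2/3}e^{3/4}<4$. Step 3 completes the proof of (i).

For (ii) with $p<\infty$, define $T$ by $T^{p-3/2}=\kappa(2s)^{-p}$. Then $(2s|u|)^p\le\kappa|u|^{3/2}$ on $[-T,T]$, so $P_{s,T}$ has tails of order $p$ at scale $1$. For $p=\infty$, take $T=1/(2s)$, so that $|Y^a|\le3/4$. In both cases, $T^{3/2}$ is a constant multiple of $s^{-3/\gamma}$.

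Choose $s$ so that $\kappa T^{3/2}=2N$. Then $s^3$ is a constant multiple of $N^{-\gamma}$. Let $P=P_{s,T}$ and $Q=P_{s,\infty}$. For large $N$, the bound (11) is at most $e^{-N}/16$, and (12) gives
$$S(P)\ge cs^3-e^{-N}\ge c_pN^{-\gamma}.$$
Finally, the effects under $P$ and $Q$ differ in total variation norm by at most $e^{-N}/8$, and $D_k\le2$. So their values of $D_k^2(x)$ differ by at most $e^{-N}/2$. Since $Q$ is invisible, $P$ satisfies (2) for every shift-invariant kernel. ∎

### A.5 Corollary 1 and Theorem 3

*Proof of Corollary 1.* Apply Theorem 2(ii) with the largest $N$ such that $c_pN^{-\gamma}\ge\varepsilon$. This gives a member of $\mathcal M_p(\varepsilon)$ with $I(k)\le e^{-2N}$ for every shift-invariant $k$.

Conversely, take the smallest $N$ with $C_pN^{-\gamma}<\varepsilon$. By Theorem 1, each member of $\mathcal M_p(\varepsilon)$ has a Gaussian kernel for which $D_k^2$ has oscillation $\Delta>e^{-N}$. In $\mathcal M$, the function $D_k^2$ is $8$-Lipschitz and $\Delta\le4$. It therefore differs from its mean by at least $\Delta/4$ on an interval of length $\Delta/32$, so $I(k)\ge e^{-3N}/512$. In both directions, $N\asymp\varepsilon^{-1/\gamma}$. ∎

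*Proof of Theorem 3.* **Lower bounds.** For $p\le3/2$, the distribution of Theorem 2(i) has a fixed $S>0$, and no valid test has power above $\alpha$ against it.

For $p>3/2$, take $P$ and $Q$ from Theorem 2(ii) with $N=\lceil2\log n\rceil$. They share the same design, so the rejection probabilities of any test under $P$ and $Q$ differ by at most $ne^{-N}\le1/n$. For large $n$, a valid test thus has power at most $\alpha+1/n<1-\alpha$ at $P$. Hence $\varepsilon_n(p)\ge c_pN^{-\gamma}$.

**Upper bound.** Consider Algorithm 1. By ignorability, the mean of $\tilde\nu_l$ is $\bar\nu_l=B\int_{J_l}\nu_x\,dx$. Its kernel embedding is an average of independent Hilbert space vectors. The squared weight has conditional mean $1/e(\mathbf X)+1/(1-e(\mathbf X))\le2/e_0$, so
$$\mathbb E\|\tilde\nu_l-\bar\nu_l\|_k^2\le\frac{2B}{ne_0}.$$
Apply Markov's inequality at distance $1/B$, with a union bound over the $B$ bins and the $N+1$ kernels $k_1,k_{h_1},\dots,k_{h_N}$. Also, $\|\bar\nu_l-\nu_x\|_k\le2/B$ for $x\in J_l$. Outside an event of probability at most $2(N+1)B^4/(ne_0)=o(1)$, we therefore have
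$$\|\tilde\nu_l-\nu_x\|_k\le3/B\quad\text{for all these }k,\text{ all }l,\text{ and all }x\in J_l.\tag{13}$$

Suppose that (13) holds. An invisible feature is then not selected. If a feature is not selected, each $D_{k_{h_j}}$ has oscillation at most $12/B$, so its square has oscillation at most $48/B\le e^{-N}$. For tails of order $p$ at scale $1$, Theorem 1 then gives $S\le C_pN^{-\gamma}$. Thus, for large $n$, the test is valid and has power at least $1-\alpha$ on $\mathcal M_p(2C_pN^{-\gamma})$, where $N\asymp\log n$. ∎

On the event (13), the statistic $\max_{l,l'}\inf_b\|\tilde\nu_l-\tilde\nu_{l'}*\delta_b\|_{k_1}$ is within $6/B$ of $S$. This justifies the remark at the end of Section 3.4.

### A.6 Theorem 4

*Proof of (i).* By Proposition 1(i), it suffices to show that invisibility forces $\pi_x=\pi_0$. Rescale to $\sigma=1$, and put
$$M_x(z)=\int e^{zy}P^0_x(dy),\qquad H_x(z)=\int e^{zt}\pi_x(dt)-1,$$
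so that $F_x=M_xH_x$. Since $|Y^1-Y^0|\le|Y^0|+|Y^1|$, the Cauchy–Schwarz inequality gives $|H_x(z)|\le1+4e^{(2|z|)^\rho}$. For real $z$, the ratio $H_x=F_x/M_x$ is continuous in $x$. By Vitali's theorem, the continuity is locally uniform on $\mathbb C$.

If $G_0\equiv0$, then every $\pi_x$ equals $\delta_0$. Otherwise no $\pi_x$ equals $\delta_0$, and all zeros of $H_x$ are zeros of $G_0$. Fix $x$. Lemma 1 gives $H_x=e^QH_0$ for a real polynomial $Q$. By Proposition 1(ii), $F_x/F_0\to1$ at the origin. Since $M_x(0)=M_0(0)=1$, we get $Q(0)=0$. We show that $Q\equiv0$.

**Case 1: $H_0(i\xi_0)=0$ for some real $\xi_0\ne0$.** Then $\pi_0$ and $\pi_x$ are both supported on $(2\pi/\xi_0)\mathbb Z$, so $e^Q$ has period $i\xi_0$. The polynomial $Q'$ is periodic and hence constant, so $Q(z)=bz$. This means that
$$\pi_x-\delta_0=(\pi_0-\delta_0)*\delta_b.$$
The negative parts of the two sides are nonzero multiples of $\delta_0$ and $\delta_b$. Hence $b=0$.

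**Case 2: There is no such $\xi_0$.** For $\xi\ne0$, both $H_0(i\xi)$ and $H_x(i\xi)$ are nonzero points of the disc $|w+1|\le1$. They have negative real parts, so their ratio is never a negative real number. The polynomial $\operatorname{Im}Q(i\xi)$ thus vanishes at $0$ and omits $\pm\pi$, which forces it to vanish identically.

If $\operatorname{Re}Q(i\xi)\not\equiv0$, it tends to $+\infty$ or $-\infty$ as $\xi\to\infty$. Both $H_0(i\xi)$ and $H_x(i\xi)$ are bounded, so one of $\hat\pi_0,\hat\pi_x$ then tends to $1$. The atom of a law at zero is the Cesàro limit of its characteristic function, so that law would be $\delta_0$. This is a contradiction. ∎

*Proof of (ii).* The entire functions
$$E_x(z)=\frac{\hat\pi_x(z)-1}{i\mu z}$$
are jointly continuous in $(x,z)$ and satisfy $E_x(0)=1$. They have no real zeros, because each $\pi_x$ is a density.

The family $\{e^{-vt}\pi_x(t):x\in[0,1],\,|v|\le1\}$ is compact in $L^1$, so the Riemann–Lebesgue lemma holds uniformly over it. Hence $|\hat\pi_x(z)-1|\ge1/2$ when $|\operatorname{Im}z|\le1$ and $|\operatorname{Re}z|$ is large, uniformly in $x$. By compactness on the remaining region, there is $v_0\in(0,1/4)$ such that
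$$|1/E_x(z)|\le C(1+|z|)\qquad(|\operatorname{Im}z|\le2v_0,\ x\in[0,1]).$$
Here and below, constants may depend on the family $(\pi_x)$.

It follows that
$$r_x(z)=\frac{1/E_x(z)-1}{-iz(1+z^2)}$$
is analytic on $|\operatorname{Im}z|\le v_0$, continuous in $x$, and bounded there by $C/(1+|z|^2)$. It also satisfies $r_x(-\xi)=\overline{r_x(\xi)}$ for real $\xi$. By Fourier inversion and a contour shift, $r_x=\hat\psi_x$ for a real function $\psi_x$ that is continuous in $x$ and obeys $|\psi_x(u)|\le Ce^{-v_0|u|}$.

For $0<\lambda\le v_0/2$, let $g(y)=(\lambda/\pi)\operatorname{sech}(\lambda y)$, which is a probability density. Define
$$f_x=g+\psi_x*(g'-g'''),\qquad\text{so that}\qquad\hat f_x=\hat g/E_x.$$
We have $|g'|+|g'''|\le C\lambda g$ and $g(y-u)\le e^{\lambda|u|}g(y)$. Therefore $|f_x-g|\le C\lambda g$, with $C$ independent of $x$ and $\lambda$. Choose $\lambda$ so small that $g/2\le f_x\le3g/2$. Since $\hat f_x(0)=1$, each $f_x$ is a probability density. By dominated convergence, it is $L^1$-continuous in $x$.

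Let $P^0_x$ have density $f_x$, and let $P^1_x=P^0_x*\pi_x$. Assumptions 1 and 2 hold, and the outcomes have tails of order $1$ at a sufficiently large scale. The transform $\hat f_x$ has no real zeros, because $\hat g(\xi)=\operatorname{sech}(\pi\xi/(2\lambda))$. Finally,
$$\hat\nu_x(\xi)=\hat f_x(\xi)\big(\hat\pi_x(\xi)-1\big)=i\mu\xi\,\hat g(\xi),$$
which does not depend on $x$. ∎
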